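# Graph Rewiring Promotes Neural Collapse Only Beyond a Sharp Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood aggregation obstructs neural collapse in graph neural networks, because nodes of one class see different proportions of labels among their neighbors. Kothapalli, Tirer and Bruna identified this obstruction on stochastic block models and proposed removing it by rewiring the graph. We determine how far that proposal can go. Consider a block model with $N$ nodes, mean degree $d=\Theta(\ln N)$ and label correlation $\beta$ across an edge, and put $R_*=\ln N/(2\ln(d\beta^2))$. Let each node choose its aggregation weights by any rule that inspects the graph up to distance $R$. If $R\le R_*-4$, no rule improves on the original graph. After collapsed features are aggregated, their within-class variability is asymptotically at least $(1-\beta^2)/(d\beta^2)$ times the between-class variability received from other nodes, and plain neighbor averaging attains this bound. If $R\ge R_*+3$, an explicit rule gives exact collapse throughout the exact recovery regime. The passage from no gain to exact collapse therefore takes a bounded number of hops. It happens well after neighborhoods stop being trees.

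## 1 Introduction

Deep classifiers trained past zero error tend to map all samples of a class to one feature vector. This is the first property, NC1, of Neural Collapse [1]. Kothapalli, Tirer and Bruna [2] found that graph neural networks (GNNs) collapse only partially. They linked exact collapse to their condition **C**, which requires all nodes of a class to have the same distribution of labels among their neighbors. They also showed that stochastic block model graphs almost never satisfy it. A similar condition appears in the study of heterophily by Ma et al. [3].

This negative result concerns the input graph, and a GNN is free to aggregate over another one. Accordingly, [2, Appendix A.2] proposes to approach condition **C** by rewiring, re-weighting or sampling edges. Many methods are available, including diffusion [4], curvature [5] and neighbor sampling [6]. Particular operators have been analyzed on block models, such as personalized PageRank [7], cascade rewiring [8] and Ricci re-weighting [9]. Rubin et al. [10] identify the graphs that maximize higher-order homophily and rewire towards them. We are not aware of a lower bound on collapse that covers a general class of rewiring methods.

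We prove such a bound in terms of the distance up to which a method inspects the graph. The usual tool for limiting local algorithms on block models is a coupling of neighborhoods with trees [11, 12]. It stops at radius about $\ln N/(2\ln d)$, which is an unbounded number of hops short of $R_*$. Chiplunkar et al. [13] go past the first cycles in a query lower bound for testing clusterability, and find the excess exponent up to a constant factor. Our problem needs the exact correction. It also needs to handle rules that use the cycles they see to decide which nodes to aggregate. On the positive side, the closest work is the sphere comparison algorithm of Abbe and Sandon [14], on which our construction is based.

The paper contains three results:

- We give a lower bound, with the optimal constant, on the violation of condition **C** after any rewiring of radius at most $R_*-4$. The original graph attains it.
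- We derive lower bounds of order $1/\ln N$ for arbitrary features, and for the minimizers of the graph-based unconstrained features model on the rewired graph.
- We construct rewirings of radius $\lceil R_*\rceil+3$ that satisfy condition **C** exactly and make every minimizer collapse.

## 2 Preliminaries and Problem Setup

### 2.1 Data model

Fix $C\ge2$ and distinct $a,b>0$, and let $N=Cn$. The labeling $\sigma:[N]\to[C]$ is uniform among those with $n$ nodes per class. Distinct nodes are joined independently, with probability $p=a\ln N/N$ within a class and $q=b\ln N/N$ across classes. Call the resulting graph $G$. Its random-walk matrix is $\widehat A=AD^{-1}$, with a zero column for any isolated node. Define

$$d=n\big(p+(C-1)q\big),\quad \beta=\frac{p-q}{p+(C-1)q},\quad \kappa=\frac{1-\beta^2}{d\beta^2},\quad R_*=\frac{\ln N}{2\ln(d\beta^2)}.$$

Here $\beta$ is a constant with $0<|\beta|<1$, and it is negative for heterophilic graphs. The exact recovery regime is $|\sqrt a-\sqrt b|>\sqrt C$ [14, 15].

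All limits are taken as $N\to\infty$. We write "w.h.p." for probability tending to one, and $o_P(1)$ for a scalar or matrix whose Frobenius norm tends to zero in probability.

### 2.2 Local rewiring

A graph convolution maps features $H\in\mathbb R^{m\times N}$ to $H\widehat A$. Rewiring replaces $\widehat A$ by a matrix $M$, whose column $v$ holds the weights used by node $v$. Let $B_R(v)$ be the set of nodes within distance $R$ of $v$.

**Definition 2.1.** A random matrix $M\in\mathbb R^{N\times N}$ is *$R$-local* if the following hold.

1. Column $v$ is a function of $v$, the subgraph induced on $B_R(v)$ (including node names), and a shared random seed independent of $(\sigma,G)$.
2. For a constant $L\ge1$, we have $\sum_u|M_{uv}|\le L$ for all $v$.

We write $M^\circ$ for $M$ with its diagonal set to zero. We say that $M$ has *vanishing self-weight* if $N^{-1}\sum_v|M_{vv}|=o_P(1)$.

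The weights may be negative and may be placed on any nodes, even outside $B_R(v)$. The rule may know the model parameters and use unlimited computation. The seed may contain parameters trained on other graphs, as well as the random input features and self-edges of [2].

### 2.3 Tracking neural collapse

For features $H$ with class means $\bar h_c$ and global mean $\bar h$, put

$$\Sigma_W(H)=\frac1N\sum_v(h_v-\bar h_{\sigma_v})(h_v-\bar h_{\sigma_v})^\top,\qquad \Sigma_B(H)=\frac1C\sum_c(\bar h_c-\bar h)(\bar h_c-\bar h)^\top .$$

Let $s_W=(\operatorname{Tr}\Sigma_W)^{1/2}$ and $s_B=(\operatorname{Tr}\Sigma_B)^{1/2}$. As in [2], we measure collapse by $\widetilde{\mathcal{NC}}_1=s_W^2/s_B^2$.

Let $Y\in\mathbb R^{C\times N}$ be the one-hot label matrix. Features are *collapsed* if $H=\bar HY$ for some $\bar H$. Column $v$ of $Y\widehat A$ is the label distribution among the neighbors of $v$. For a general operator $M$, condition **C** therefore reads

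$$\Sigma_W(YM)=0.\tag{C}$$

The graph-based unconstrained features model (gUFM) of [2] minimizes

$$\frac1{2N}\|WHM-Y\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_W}2\|W\|_F^2\tag{1}$$

over $W$ and $H$. We keep $\lambda_W>0$ and $\gamma=N\lambda_H>0$ fixed, so that the three terms have comparable size, and we set $\lambda=\gamma\lambda_W$.

## 3 Rewiring below the critical radius

### 3.1 Distance from condition C

**Theorem 3.1.** *Let $M$ be $R$-local with $R\le R_*-4$. Then*

$$\Sigma_W(YM)\succeq\kappa\big(\Sigma_B(YM^\circ)-o_P(1)\,I\big).\tag{2}$$

*The original graph attains equality:*

$$\Sigma_W(Y\widehat A)=\kappa\big(\Sigma_B(Y\widehat A)+o_P(1)\big),\qquad \Sigma_B(Y\widehat A)=\beta^2\Sigma_B(Y)+o_P(1).$$

Appendix A contains the proof. To interpret the result, fix $\bar H$ and take $H=\bar HY$. Suppose that $M$ has vanishing self-weight and that $s_B(HM)$ stays bounded away from zero. Then

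$$\widetilde{\mathcal{NC}}_1(HM)\ge(1-o_P(1))\,\kappa=(1-o_P(1))\,\widetilde{\mathcal{NC}}_1(H\widehat A).$$

So rewiring cannot lower this metric by any fixed percentage.

Both qualifications in (2) are needed. The identity matrix satisfies **C** without passing any message, which is why $M^\circ$ appears. The complete graph satisfies **C** with between-class variability of order $N^{-2}$, which is why an additive error appears.

**Remark.** The theorem covers neighbor sampling, added random edges, and weights computed from local curvature. It covers attention weights computed by fewer than $R-1$ message-passing layers without graph-wide normalization. It also extends to personalized PageRank and heat kernels with fixed parameters. Truncating their series after $\lfloor R_*-4\rfloor$ steps makes them local, and changes each column by less than any power of $1/d$ in $\ell_1$ norm.

**Numerical example.** The experiments of [2] use $C=2$, $N=1000$, $p=0.025$ and $q=0.0017$. These values give $d=13.35$, $\beta\approx0.873$ and $\kappa\approx0.023$. They also give $R_*\approx1.5$, so the restriction on rewiring concerns much larger graphs.

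### 3.2 Arbitrary features and gUFM minimizers

A network could leave some variability in $H$ in order to cancel the variability created by $M$. The next result limits this strategy.

**Theorem 3.2.** *Let $M$ be $R$-local with $R\le R_*-4$ and vanishing self-weight.*

*(a) If the columns of $M$ sum to one, then simultaneously for all $H$ of all widths,*

$$s_W(HM)+2\|M\|_2\,s_W(H)\ge\sqrt\kappa\,\big(s_B(HM)-o_P(1)\,s_B(H)\big).$$

*(b) Suppose that $M_{uv}=0$ whenever $\operatorname{dist}(u,v)>\rho$, where $R+\rho\le R_*-4$. Suppose also that w.h.p. all rows of $M$ have $\ell_1$ norm at most $L$. Then simultaneously for all minimizers of (1),*

$$\operatorname{Tr}\Sigma_W(H)\ge\kappa\Big(\frac{\lambda}{\lambda+L^2}\Big)^2\big(\operatorname{Tr}\Sigma_B(H)-o_P(1)\big).$$

See Appendix B for the proof. In (a), the features may depend on the whole graph and on the true labels, so the bound holds for every architecture, loss and training procedure. If $\|M\|_2=O(1)$ and aggregation retains a constant fraction of $s_B$, then at least one of $\widetilde{\mathcal{NC}}_1(H)$ and $\widetilde{\mathcal{NC}}_1(HM)$ is $\Omega(1/\ln N)$. Part (b) gives the same order for $H$ itself at every minimizer whose classes remain separated.

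## 4 Rewiring above the critical radius

A bounded number of further hops removes the obstruction.

**Theorem 4.1.** *Suppose that $|\sqrt a-\sqrt b|>\sqrt C$ and that $R\ge R_*+3$ is an integer.*

*(a) There is an $R$-local $M$ that w.h.p. is the random-walk matrix of an undirected graph with no loops, no isolated nodes and no edges between classes. In particular, $YM=Y$ and condition **C** holds.*

*(b) There is an $R$-local $M$ with vanishing self-weight, supported on the diagonal and the edges of $G$, such that w.h.p. $M$ is symmetric and stochastic, $YM=Y$, and every minimizer of (1) is collapsed. The minimizers are then exactly those of the model without a graph, $M=I$.*

The construction is given in Appendix C. Each node counts edges between spheres of radius about $R_*$, and uses the counts to sort the nodes within distance two of it into classes. W.h.p. no node makes a mistake. The operator in (b) meets every hypothesis of Theorem 3.2 except the bound on $R$. Hence the radius in Theorems 3.1 and 3.2 is optimal up to an additive constant.

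## 5 Conclusion

We located, up to a bounded number of hops, the radius at which rewiring starts to promote neural collapse on block models. Below it, neighbor averaging is already asymptotically optimal. Above it, condition **C** and exact collapse are attainable throughout the exact recovery regime.

The lower bound assumes that the rewiring rule receives no side information about the labels, as in the inductive setting of [2]. It does not cover informative node features, revealed labels or global spectral computations. The behavior inside the window $R_*-4<R<R_*+3$ and the case of bounded degree remain open.

## A Proof of Theorem 3.1

**Proof sketch.** We show that any label signal a node receives from other nodes comes with a proportional correlation to the fluctuation of its neighbors' labels. Cauchy–Schwarz then gives (2). On a tree, this proportionality is an exact identity. The main work is to show that it survives conditioning on the cycles in the neighborhood, simultaneously for every node that the rule might select.

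### A.1 Preliminary results

Choose $\theta_1,\dots,\theta_C\in\mathbb R^{C-1}$ with $\langle\theta_c,\theta_{c'}\rangle=C\,\mathbf 1\{c=c'\}-1$, and put $y_v=\theta_{\sigma_v}$. Then $\sum_vy_v=0$ and $N^{-1}\sum_vy_vy_v^\top=I$. The edge probabilities satisfy

$$p_{uv}=\frac dN\big(1+\beta\langle y_u,y_v\rangle\big),\qquad \sum_up_{uv}=d,\qquad \sum_up_{uv}y_u=d\beta y_v,\tag{3}$$

where the sums include $u=v$. By Chernoff's bound, the maximum degree is $O(d)$ w.h.p. and has fourth moment $O(d^4)$.

For $R=R_*+O(1)$, we have $d^R=N^{1/2+o(1)}$ and $|\beta|^{-R}=N^{o(1)}$. For fixed $\varepsilon>0$, the quantity $|\beta|^{\varepsilon R}$ is smaller than every power of $1/d$.

Define

$$\zeta_v=\sum_{u\sim v}(y_u-\beta y_v),\qquad \xi_v=\frac{\beta}{1-\beta^2}\,\zeta_v.$$

Up to a scalar, $y-\xi$ is the Bethe Hessian [16] with parameter $1/\beta$ applied to $y$.

Given $\sigma$, the vector $\zeta_v$ is a sum of independent bounded terms. By (3), its mean is $O(d/N)$, and the average over $v$ of $\mathbb E[\zeta_v\zeta_v^\top\mid\sigma]$ is $d(1-\beta^2)I+o(1)$. For $v\ne v'$, the vectors $\zeta_v$ and $\zeta_{v'}$ are independent given $\sigma$ and $A_{vv'}$, and $A_{vv'}=1$ has probability $O(d/N)$. Hence the entries of $N^{-1}\sum_v\zeta_v\zeta_v^\top$ have variance at most $d^{O(1)}/N$. It follows that

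$$\frac1N\sum_v\xi_v\xi_v^\top=\kappa^{-1}\big(I+o_P(1)\big).\tag{4}$$

For a matrix $X$ with columns $x_v$, put

$$\Gamma(X)=\frac1N\sum_vx_vy_v^\top,\qquad J(X)=\frac1N\sum_vx_v\xi_v^\top.$$

Expanding the product gives $\Sigma_B(X)=\Gamma(X)\Gamma(X)^\top$.

**Proposition A.1.** *If $M$ is $R$-local and $R\le R_*-4$, then $J(YM)=\Gamma(YM^\circ)+o_P(1)$.*

### A.2 Deducing the theorem

**• Lower bound.** Write $\Gamma_0=\Gamma(YM^\circ)$, which is bounded. Let $\widetilde S$ be $YM$ with its class means subtracted. Proposition A.1 for the identity matrix gives $J(Y)=o_P(1)$. Applying it to $M$ then gives $J(\widetilde S)=\Gamma_0+o_P(1)$. By (4),

$$0\preceq\frac1N\sum_v(\tilde s_v-\kappa\Gamma_0\xi_v)(\tilde s_v-\kappa\Gamma_0\xi_v)^\top=\Sigma_W(YM)-\kappa\big(\Gamma_0\Gamma_0^\top+o_P(1)\big).$$

This is (2).

**• Equality.** Let $\Theta=[\theta_1\cdots\theta_C]$, so that $\Sigma_B(Y)=\Theta^\top\Theta/C^2$. If $v$ has degree $d_v>0$, then column $v$ of $Y\widehat A$ is

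$$\frac1C\Big(\mathbf 1+\Theta^\top\big(\beta y_v+\zeta_v/d_v\big)\Big).$$

All columns are bounded, and all but $o_P(N/d)$ nodes satisfy $|d_v-d|\le d^{2/3}$. Thus (4) gives $\Sigma_B(Y\widehat A)=\beta^2\Sigma_B(Y)+o_P(1)$ and

$$\Sigma_W(Y\widehat A)\preceq\frac{1-\beta^2}{d}\big(\Sigma_B(Y)+o_P(1)I\big).$$

The reverse inequality is (2). The rest of this appendix proves Proposition A.1.

### A.3 Reduction to two neighborhoods

We may take $R=\lfloor R_*-4\rfloor$. Fix a class $c$ and a coordinate $i$. Let $\psi_{uv}$ be the $i$th coordinate of $\xi_v-\mathbf 1\{u\ne v\}y_v$. The $(c,i)$ entry of $J(YM)-\Gamma(YM^\circ)$ has second moment

$$\frac1{N^2}\sum_{v,v'}\mathbb E\sum_{u,u'}M_{uv}M_{u'v'}\,g_{uu'},\qquad g_{uu'}=\psi_{uv}\,\psi_{u'v'}\,\mathbf 1\{\sigma_u=\sigma_{u'}=c\}.\tag{5}$$

By the bound on the columns of $M$, the terms with $v=v'$ or $u=v'$ contribute $O(d^2/N)$. From now on, fix $v\ne v'$ and assume $u\ne v'$.

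Run a breadth-first search from $(v,v')$ to depth $R$. The children of a node are its undiscovered neighbors, listed in uniformly random order. Let $F$ be the resulting ordered forest, with node names forgotten, and let $|x|$ denote the depth of $x$. Let $\mathcal X$ be the set of remaining edges among its nodes. We also draw two distinct *outside nodes* uniformly from the rest of the graph.

Call $F$ *tame* if every node has at most $Kd^j$ descendants $j$ generations below it, for every $j$. Here $K$ is a large constant. The outside nodes will only be used when $F$ is tame.

We now compute $\xi_v$ and $\xi_{v'}$ from the children in $F$. This changes nothing unless $\operatorname{dist}(v,v')\le2$, which has probability $O(d^2/N)$. On a tame forest, $|g_{uu'}|=O(d^2)$. Define

$$\Delta=\mathbf 1\{F\text{ tame}\}\max_{u\ne v',\,u'}\big|\mathbb E[g_{uu'}\mid F,\mathcal X]\big|,$$

where $u,u'$ range over $F$ and the two outside nodes.

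Columns $v$ and $v'$ of $M$ are determined by $(F,\mathcal X)$, the names of the nodes of $F$, and the seed. The model is invariant under permutations of names that fix $v,v'$. So, given $(F,\mathcal X)$, the names carry no information about the labels, and the nodes not in $F$ are exchangeable. The remaining terms of (5) for the pair $(v,v')$ therefore sum to at most

$$L^2\,\mathbb E\Delta+O(d^2)\big(\mathbb P(F\text{ not tame})+d^2/N\big)^{1/2}.\tag{6}$$

It suffices to show that (6) tends to zero.

### A.4 An ideal model

In the *ideal model*, $F$ consists of two independent Poisson$(d)$ Galton–Watson trees, cut at depth $R$. The roots and the outside nodes have independent uniform labels. A child of a node labeled $c'$ receives label $c''$ with probability $(1+\beta\langle\theta_{c'},\theta_{c''}\rangle)/C$.

The ordered forest determines which pairs of its nodes the search has left unexamined. Each such pair $xz$ belongs to $\mathcal X$ independently with probability $p_{xz}$.

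**Lemma A.2.** *The joint laws of $F$, $\mathcal X$ and the labels of $F$ and the outside nodes in the two models differ by at most $N^{-1/10+o(1)}$ in total variation. In the ideal model, $F$ is tame with probability $1-O(1/N)$.*

*Proof.* Let $Z_j$ be the generation sizes of one Galton–Watson tree. By Bernstein's inequality, with probability at least $1-N^{-3}$,

$$Z_{j+1}\le dZ_j+O\big(\sqrt{dZ_j\ln N}+\ln N\big).$$

Since $d=\Theta(\ln N)$, the numbers $m_j=\max(1,Z_j/d^j)$ then satisfy

$$m_{j+1}\le\big(1+O(d^{-j/2})\big)m_j,\tag{7}$$

and so they stay bounded. The expected number of nodes that violate tameness is thus at most $RN^{-3}\,\mathbb E|F|=O(1/N)$.

To compare the models, stop the search once it has discovered more than $N^{0.6}$ nodes. This does not happen on a tame forest. The laws of the root labels differ by $O(1/N)$.

At each step of the true search, the numbers of children in the different classes are independent. Each is $\operatorname{Bin}(n-m,p')$, where $m\le N^{0.6}$ and $p'\in\{p,q\}$. Replacing it by a Poisson variable with the same mean costs $O(d^2/N)$ in total variation. The Kullback–Leibler divergence of that variable from the ideal $\operatorname{Poi}(np')$ is at most

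$$\frac{(mp')^2}{np'}=O(dN^{-0.8}).$$

There are at most $N^{0.6}$ steps. The chain rule and Pinsker's inequality give distance $N^{-1/10+o(1)}$ between the labeled forests.

Given the labeled forest, $\mathcal X$ has the same law in both models. The outside labels cost a further $O(N^{-0.4})$. ∎

Observe that $\mathbb E\Delta$ is the supremum of $\mathbb E[\pm\mathbf 1\{F\text{ tame}\}g_{uu'}]$ over all rules that choose the sign and the pair $(u,u')$ from the observation. Passing to the ideal model therefore changes it by $o(1)$, and enlarging the observation can only increase it. We now work in the ideal model and condition on a tame $F$.

**• Probes.** Put $\pi=Cd/N$. Probe each pair $xz$ of nodes of $F$ independently with probability $\pi$. A probed pair answers $1$ with probability $(1+\beta\langle y_x,y_z\rangle)/C$, and otherwise answers $0$. Let $\mathcal P$ record the probed pairs and their answers.

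The unexamined pairs that answer $1$ have the law of $\mathcal X$ given the labels. We may therefore replace $\mathcal X$ by $\mathcal P$. The set of probed pairs is independent of the labels.

**• Separation.** Set $k=\lfloor R/10\rfloor$ and $\ell=\lceil9R/10\rceil$. We use the following terms.

- The *top* consists of the nodes of depth at most $k$.
- A *block* is a node of depth $k$ together with its descendants.
- A pair is *admissible* if its nodes lie in different blocks and both have depth at least $\ell$.
- $\mathcal P$ is *separated* if every probed pair is admissible and no block meets two probed pairs.

By tameness, there are $O(d^{R+\ell}+d^{2R-k})$ inadmissible pairs. There are $O(d^{4R-k})$ choices of two pairs that meet a common block. A union bound gives

$$\mathbb P(\mathcal P\text{ not separated})\le N^{-1/20+o(1)}.\tag{8}$$

### A.5 The posterior of the top labels

Let $\tau$ denote the top labels and $\mu$ their prior law. Consider all sets $U$ that consist of the nodes of depth at most one and at most four further top nodes. Let $\delta(\mathcal P)$ be the maximum, over these sets, of the total variation distance between the posterior and prior laws of $\tau_U$.

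**Lemma A.3.** $\mathbb E\big[\delta(\mathcal P)\,\mathbf 1\{\mathcal P\text{ separated}\}\big]=O(d^{-9/4})$.

*Proof.* **• An effective model.** For an admissible pair $e=xz$ whose blocks have roots $w,w'$, put

$$\epsilon_e(\tau)=\mathbb E[\beta\langle y_x,y_z\rangle\mid\tau]=\beta^{1+|x|+|z|-2k}\langle y_w,y_{w'}\rangle.$$

Then $|\epsilon_e|\le\eta:=C|\beta|^{8R/5}$. In the *effective model*, only admissible pairs can be probed. Given $\tau$, the answers are independent, and $e$ answers $1$ with probability $(1+\epsilon_e)/C$.

In the ideal model, the blocks are independent given $\tau$. So the likelihood of a separated $\mathcal P$ is its effective likelihood multiplied by a constant at most one, namely the probability that no inadmissible pair is probed. The two posteriors agree on separated $\mathcal P$, and it suffices to bound $\mathbb E\delta$ in the effective model.

Let $\mathbb E_0$ denote expectation in that model with every $\epsilon_e$ replaced by zero. The likelihood ratio is

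$$\mathcal L(\mathcal P,\tau)=\prod_e\big(1+\chi_e\epsilon_e(\tau)\big).$$

Here $\chi_e$ equals $0$ if $e$ is not probed, $1$ if it answers $1$, and $-1/(C-1)$ if it answers $0$. Under $\mathbb E_0$, these variables are independent, with

$$\mathbb E_0\chi_e=0,\qquad \mathbb E_0\chi_e^2=\frac{\pi}{C-1},\qquad \mathbb E_0|\chi_e|^j\le\pi\quad(j\ge1).$$

**• Reduction to a maximum.** Call an event $\mathcal A$ a *cylinder* if it specifies $\tau_U$ for one of the sets $U$. We have $|U|=O(\ln N)$, and all transition probabilities are positive constants. Hence there are $N^{O(1)}$ cylinders, and each has $\mu(\mathcal A)\ge N^{-O(1)}$. Put

$$Z=\mathbb E_\mu\mathcal L,\qquad Z_{\mathcal A}=\mathbb E_\mu[\mathcal L\mid\mathcal A],\qquad Z^*=\max_{\mathcal A}Z_{\mathcal A}.$$

The posterior probability of $\mathcal A$ is $\mu(\mathcal A)Z_{\mathcal A}/Z$, so $\delta\le(Z^*-Z)/Z$. Since $Z$ is the density of $\mathcal P$,

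$$\mathbb E\delta\le\mathbb E_0Z^*-1.\tag{9}$$

**• A high moment.** Let $t=\lceil d^{13/4}\rceil$, so that $t\eta\to0$. For top labelings $\tau^1,\dots,\tau^t$, expanding the product gives

$$0\le\mathbb E_0\prod_{j=1}^t\big(1+\chi_e\epsilon_e(\tau^j)\big)\le1+\frac\pi{C-1}\sum_{j<j'}\epsilon_e(\tau^j)\epsilon_e(\tau^{j'})+\pi(t\eta)^3.\tag{10}$$

Since $(d\beta^2)^{2R}\le N$, we have $\pi|F|^2=O(d|\beta|^{-4R})$. The last term of (10), summed over $e$, is therefore $O(dt^3|\beta|^{4R/5})=o(1)$.

For a top node $x$, define

$$\omega_x=\sum_{z\text{ below }x,\ |z|\ge\ell}\beta^{2(|z|-|x|)},\qquad\text{and let}\qquad Q_{jj'}=\Big\|\sum_{|w|=k}\omega_w\,y_w^j\otimes y_w^{j'}\Big\|^2.$$

Grouping admissible pairs by their blocks, and summing over unordered pairs of distinct block roots, gives

$$\sum_e\epsilon_e(\tau^j)\epsilon_e(\tau^{j'})=\beta^2\sum_{\{w,w'\}}\omega_w\omega_{w'}\big\langle y_w^j\otimes y_w^{j'},\,y_{w'}^j\otimes y_{w'}^{j'}\big\rangle\le Q_{jj'}.$$

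Now draw the $\tau^j$ independently from $\mu(\cdot\mid\mathcal A)$. Multiply (10) over $e$, and apply Jensen's inequality to the average over the pairs $j<j'$. For large $N$,

$$\mathbb E_0Z_{\mathcal A}^t\le2\,\mathbb E\,e^{\pi\sum_{j<j'}Q_{jj'}}\le2\,\mathbb E\,e^{\pi t^2Q_{12}}\le\frac{2}{\mu(\mathcal A)^2}\,\mathbb E_{\mu\otimes\mu}\,e^{\pi t^2Q_{12}}.\tag{11}$$

**• Bounding the overlap.** Under $\mu\otimes\mu$, write $\phi_x=y_x^1\otimes y_x^2$. Let $x^-$ be the parent of $x$, with $\phi_{x^-}=0$ at a root. For $|x|<k$, the weight $\omega_x$ is $\beta^2$ times the sum of its children's weights. Hence

$$\sum_{|w|=k}\omega_w\phi_w=\sum_{|x|\le k}\omega_x\big(\phi_x-\beta^2\phi_{x^-}\big).$$

In breadth-first order, the summands are martingale differences, with coordinates bounded by $2C\omega_x$. Put $V=(d\beta^2)^{2R}$. Tameness gives $\omega_x=O\big((d\beta^2)^{R-|x|}\big)$. Since $d\beta^4\to\infty$,

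$$\sum_{|x|\le k}\omega_x^2=O\Big(\sum_{j\le k}d^j(d\beta^2)^{2(R-j)}\Big)=O(V).$$

Azuma's inequality, applied to each coordinate, yields $\mathbb P(Q_{12}>s)\le2C^2e^{-c_0s/V}$ for a constant $c_0>0$. The assumption $R\le R_*-4$ gives

$$\pi t^2V=O\big(d\cdot d^{13/2}\cdot d^{-8}\big)=o(1).$$

The last expectation in (11) is therefore bounded, and $\mathbb E_0Z_{\mathcal A}^t\le N^{O(1)}$. Consequently,

$$\mathbb E_0Z^*\le\Big(\sum_{\mathcal A}\mathbb E_0Z_{\mathcal A}^t\Big)^{1/t}\le e^{O(\ln N)/t}=1+O(d^{-9/4}).$$

The lemma follows from (9). ∎

### A.6 Completing the proof of Proposition A.1

Fix a separated $\mathcal P$ and nodes $u\ne v'$ and $u'$. Define

$$f(\tau)=\mathbb P(\sigma_u=\sigma_{u'}=c\mid\tau,\mathcal P).$$

Given $\tau$ and $\mathcal P$, the law of the remaining labels factorizes over outside nodes, unprobed blocks, and pairs of blocks joined by a probe. Hence $f$ depends on at most four top labels. Each of $u,u'$ contributes its own label if it is in the top, and none if it is outside. Otherwise it contributes the root of its block and the root of any block joined to that one. Therefore

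$$\big|\mathbb E[g_{uu'}\mid\mathcal P]\big|\le\big|\mathbb E_\mu[\psi_{uv}\psi_{u'v'}f]\big|+O(d^2)\,\delta(\mathcal P).\tag{12}$$

Under the prior, $\mathbb E[y_x\mid\sigma_z]=\beta^{\operatorname{dist}(x,z)}y_z$ for nodes of one tree. Suppose that $z$ has depth $j\ge1$ in the tree of $v$. Only the child of $v$ on the path to $z$ contributes to $\mathbb E[\xi_v\mid\sigma_z]$, so

$$\mathbb E[\xi_v\mid\sigma_z]=\frac{\beta}{1-\beta^2}\big(\beta^{j-1}-\beta^{j+1}\big)y_z=\beta^jy_z=\mathbb E[y_v\mid\sigma_z].$$

Also $\mathbb E[\xi_v\mid\sigma_v]=0$. Thus, for every $z$ in the tree of $v$,

$$\mathbb E[\psi_{zv}\mid\sigma_z]=0.\tag{13}$$

The same holds for $v'$.

**• Both nodes lie in the top.** We claim that the prior expectation in (12) is zero. If one tree contains neither node, the factor $\psi$ of that tree is centered and independent of the other factors.

Otherwise each tree contains one of the nodes, and the expectation factorizes over the trees. If the tree of $v'$ contains $u'$, its factor vanishes by (13). If it contains $u$, then both nodes differ from $v'$. In that case $\psi_{u'v'}=\psi_{uv'}$, and (13) applies again.

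**• At most one node lies in the top.** If neither node has depth at most $k/2$, set $h=\psi_{uv}\psi_{u'v'}$ and $j=1$. If one of them, say $x$, has such a depth, set $h=\psi_{uv}\psi_{u'v'}\mathbf 1\{\sigma_x=c\}$ and $j=\lfloor k/2\rfloor$. In both cases $\mathbb E_\mu h=0$, because one tree contributes only its centered factor.

We can write $\psi_{uv}\psi_{u'v'}f=hf'$. Here $h$ depends only on depths at most $j$, while $f'\in[0,1]$ depends on at most four labels, all at depth at least $j+k/2-1$. Two rows of the transition matrix are at total variation distance $|\beta|$. Coupling the labels edge by edge shows that changing those at depths at most $j$ changes the conditional mean of $f'$ by at most $4|\beta|^{k/2-1}$. Hence

$$|\mathbb E_\mu hf'|=O(d^2|\beta|^{k/2})=o(1).$$

These bounds are uniform in $u,u'$. Combining them with (8), (12) and Lemmas A.2 and A.3 gives $\mathbb E\Delta=O(d^{-1/4})$. So (6), and with it (5), tends to zero. This proves Proposition A.1 and Theorem 3.1. ∎

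## B Proof of Theorem 3.2

Write $H=\bar HY+E$, where $\bar H$ holds the class means. Then $\|E\|_F=\sqrt N\,s_W(H)$.

**• Part (a).** The columns of $M$ sum to one, so we may subtract the global mean from $H$. This gives $\|\bar H\|_F^2=Cs_B(H)^2$. Vanishing self-weight lets us replace $M^\circ$ by $M$ in (2). Multiplying by $\bar H$ on the left and $\bar H^\top$ on the right, and taking traces, we get

$$s_W(\bar HYM)\ge\sqrt\kappa\,\big(s_B(\bar HYM)-o_P(1)s_B(H)\big),$$

with an error term independent of $H$. Both $s_W$ and $s_B$ are seminorms, and both are at most $\|M\|_2s_W(H)$ at $EM$. Since $\kappa\le1$ for large $N$, the triangle inequality proves (a).

**• Part (b).** The objective (1) equals $1/2$ at zero. Every minimizer therefore satisfies $\|W\|_F^2\le1/\lambda_W$ and $\|\bar H\|_F^2\le C/\gamma$. With $P=MM^\top$, stationarity in $H$ reads

$$W^\top YM^\top-W^\top W\bar HYP-\gamma\bar HY=W^\top WEP+\gamma E.\tag{14}$$

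Column $v$ of $M^\top$ or $P$ is determined by the columns of $M$ indexed by $B_\rho(v)$. W.h.p. all these columns have $\ell_1$ norm at most $L^2$. After any column exceeding this bound is replaced by zero, both matrices are $(R+\rho)$-local.

Let $T=J-\Gamma$. For any $(R+\rho)$-local $M'$, Proposition A.1 gives

$$T(YM')=-\Gamma(Y\operatorname{diag}M')+o_P(1).\tag{15}$$

Let $\nu_c$ be the average of $P_{vv}$ over class $c$, and let $\nu\ge0$ be the average over all nodes. Apply (15) to $\operatorname{diag}P$, and to the matrix obtained by shifting its rows cyclically by one. The two matrices have the same column sums, and the second has zero diagonal. Multiplying both identities by $\mathbf 1^\top$ and subtracting gives $\sum_c\nu_c\theta_c=o_P(1)$. Hence $\nu_c=\nu+o_P(1)$ for all $c$.

Now (15) gives

$$T(YM^\top)=o_P(1),\qquad T(YP)=-\nu\Gamma(Y)+o_P(1),\qquad T(Y)=-\Gamma(Y)+o_P(1).$$

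So $T$ maps the left side of (14) to $(\nu W^\top W+\gamma I)\Gamma(H)+o_P(1)$. This matrix has norm at least $\gamma s_B(H)-o_P(1)$.

By (4), $\|T(X)\|_F\le(1+o_P(1))\|X\|_F/\sqrt{\kappa N}$ for all $X$. Also $\|P\|_2\le L^2$ w.h.p. Applying these bounds to the right side of (14) gives

$$\gamma s_B(H)-o_P(1)\le(1+o_P(1))\,\kappa^{-1/2}\big(L^2/\lambda_W+\gamma\big)s_W(H).$$

Since $s_B(H)$ is bounded, this proves (b). ∎

## C Proof of Theorem 4.1

Condition on $\sigma$. Set $r=\lceil R_*\rceil+1$, so that $r+2\le R$. Write

$$y(S)=\sum_{z\in S}y_z,\qquad x_u=\frac1{d\beta}\sum_{z\sim u}y_z.$$

W.h.p. all degrees are $O(d)$ and any two nodes have at most four common neighbors.

### C.1 Comparing spheres

The following statistic adapts sphere comparison [14]. Its analysis uses neighborhood growth estimates of the kind found in [17].

For nodes $u<w$, start from $S_0=\{u\}$ and $S'_0=\{w\}$. Let $S_{j+1}$ be the set of undiscovered neighbors of $S_j$. Then let $S'_{j+1}$ be the set of neighbors of $S'_j$ that are still undiscovered. With $e(\cdot,\cdot)$ counting edges, define

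$$\Phi(u,w)=\Phi(w,u)=\frac{e(S_r,S'_r)-\frac dN|S_r||S'_r|}{\frac dN\,\beta\,(d\beta)^{2r}}.$$

If $u,w\in B_2(v)$, this can be computed from the subgraph induced on $B_{r+2}(v)$.

**Lemma C.1.** *W.h.p., $\Phi(u,w)=\langle x_u,x_w\rangle+O(d^{-1/2})$ for all $u\ne w$.*

*Proof.* We use each concentration bound below with failure probability $N^{-3}$. This permits a union bound over all pairs and steps.

Given the past, each undiscovered node $z$ joins $S_{j+1}$ independently. It does so with probability $\alpha_z+O(\alpha_z^2)$, and at most $\alpha_z$, where $\alpha_z=\sum_{z'\in S_j}p_{zz'}$. As in (7), we obtain $|S_j|,|S'_j|=O(d^j)$ for $j\le r$. In particular, at most $N^{1/2+o(1)}$ nodes are discovered.

By (3), the conditional mean of $y(S_{j+1})$ is $d\beta\,y(S_j)+O(d^jN^{-1/3})$. By Bernstein's inequality, its deviation from that mean is $O(d^{j/2+1})$. Thus

$$\frac{y(S_{j+1})}{(d\beta)^{j+1}}=\frac{y(S_j)}{(d\beta)^j}+O\big((d\beta^2)^{-j/2}+N^{-1/4}\big),$$

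and likewise for $S'_j$. The sets $S_1$ and $S'_1$ differ from the neighborhoods of $u$ and $w$ by at most five nodes. Summing over $1\le j<r$ gives

$$\frac{y(S_r)}{(d\beta)^r}=x_u+O(d^{-1/2}),\qquad \frac{y(S'_r)}{(d\beta)^r}=x_w+O(d^{-1/2}).$$

No pair in $S_r\times S'_r$ has been examined. So $e(S_r,S'_r)$ has conditional mean

$$\frac dN\Big(|S_r||S'_r|+\beta\langle y(S_r),y(S'_r)\rangle\Big),$$

and it deviates from this mean by $O(d^{r+1}/\sqrt N+d)$. The resulting error in $\Phi$ is

$$O\Big(\frac{\sqrt N}{(d\beta^2)^r}+\frac N{(d\beta)^{2r}}\Big)=O(1/d),$$

because $r\ge R_*+1$. Since $x_u$ and $x_w$ are bounded, the lemma follows. ∎

### C.2 Sorting a neighborhood into classes

**• Every node has a margin.** We use the standard degree comparison behind exact recovery [15]. Let $n_c(u)$ be the number of neighbors of $u$ in class $c$. For $c\ne\sigma_u$,

$$\langle x_u,y_u-\theta_c\rangle=\frac{C}{d\beta}\big(n_{\sigma_u}(u)-n_c(u)\big).$$

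Chernoff's bound with parameter $s=\frac12|\ln(a/b)|$ gives

$$\mathbb P\Big(\operatorname{sign}(\beta)\big(n_{\sigma_u}(u)-n_c(u)\big)\le\varepsilon\ln N\Big)\le N^{s\varepsilon-(\sqrt a-\sqrt b)^2/C+o(1)}.$$

This is $o(1/N)$ for small $\varepsilon>0$. Hence there is a constant $\varepsilon'>0$ such that w.h.p.

$$\langle x_u,y_u\rangle\ge\langle x_u,\theta_c\rangle+\varepsilon'\qquad\text{for all }u\text{ and all }c\ne\sigma_u.\tag{16}$$

In particular, all degrees are $\Theta(d)$.

**• Most nearby nodes are typical.** Call $w$ *typical* if $\|x_w-y_w\|\le d^{-1/4}$. Let $D_v$ be the set of nodes at distance exactly two from $v$. We claim that w.h.p., for every $v$, the set $D_v$ contains $\Theta(d^2)$ nodes of each class and $O(d^{3/2})$ atypical nodes.

Condition on the $\Theta(d)$ neighbors of $v$. Each other node lies in $D_v$ independently with probability $\Theta(d^2/N)$. The class counts follow, with failure probability $e^{-\Omega(d^2)}$.

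Next, condition on $D_v$. It spans at most four edges with probability $1-N^{-5+o(1)}$. Together with the bound on common neighbors, this shows that neighbors inside $B_2(v)$ contribute $O(1/d)$ to $x_w$, for each $w\in D_v$.

The contributions from outside $B_2(v)$ are independent over $w$. They have mean $y_w+O(d^2/N)$ and variance $O(1/d)$. By Chebyshev's inequality, each differs from $y_w$ by more than $d^{-1/4}/2$ with probability $O(d^{-1/2})$. By Chernoff's bound, this happens for $O(d^{3/2})$ nodes, except with probability $e^{-\Omega(d^{3/2})}$. A union bound over $v$ proves the claim.

**• A majority vote.** Node $v$ compares $u,u'\in B_2(v)$ as follows. A *frame* is a set of $C$ nodes of $D_v\setminus\{u,u'\}$ on which all pairwise values of $\Phi$ are negative. A frame votes "same class" if the same member maximizes both $\Phi(u,\cdot)$ and $\Phi(u',\cdot)$. Node $v$ follows the majority of frames. Ties are broken arbitrarily.

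By Lemma C.1, a set of $C$ typical nodes is a frame exactly when its labels are distinct. Every such frame votes correctly, by (16). There are $\Omega(d^{2C})$ such frames, while only $O(d^{2C-1/2})$ frames contain an atypical node. So w.h.p. all comparisons made by all nodes are correct.

### C.3 The operators

**• Part (a).** Node $v$ spreads unit weight uniformly over the nodes of $B_2(v)\setminus\{v\}$ that it assigns to its own class. If there are none, it uses a zero column. W.h.p. the result is the random-walk matrix of the graph that joins distinct same-class nodes at distance at most two. By C.2, this graph has no isolated nodes.

**• Part (b).** Let $d'_u=n_{\sigma_u}(u)$. We use Metropolis weights: put $M_{uv}=1/\max(d'_u,d'_v)$ on each edge within a class, and put the remaining mass of each column on the diagonal. Node $v$ computes its column from its own comparisons in $B_2(v)$, and the column is always a probability vector. When all comparisons are correct, $M$ is symmetric and $YM=Y$.

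The expected fraction of nodes with $|d'_u-np|>d^{2/3}$ is $e^{-\Omega(d^{1/3})}$, and degrees are $O(d)$ w.h.p. So all but $o_P(N)$ nodes neither have this property nor have a neighbor that does. These nodes satisfy $M_{vv}=O(d^{-1/3})$, so the self-weight vanishes.

Finally, let $\Pi$ be the orthogonal projection onto the row space of $Y$. Symmetry and $YM=Y$ give $\Pi M=M\Pi=\Pi$. Therefore

$$\|WHM-Y\|_F^2=\|WH\Pi-Y\|_F^2+\|WHM(I-\Pi)\|_F^2.$$

Replacing $H$ by $H\Pi$ removes the second term. It also strictly lowers $\|H\|_F$ unless $H=H\Pi$. Every minimizer of (1) is thus collapsed. The same argument applies to $M=I$, and the two objectives agree on collapsed features, so they have the same minimizers. ∎
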